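# Adaptive Record Selection with Feature-Dependent Costs: A Linear Guarantee for Greedy and Nearly Matching PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

In the Machine Assisted Record Selection (MARS) model, each of $D$ reports contains each of $N$ features independently with a known probability. Reading a report costs a sum of feature-specific charges over the features that are still missing. This article determines, up to a factor $n^{\varepsilon}$ with $n=N+D$, the worst-case approximability of the minimum expected cost when processing stops at a required number of features or when the reports run out. The varying-order greedy policy of MARS is within a factor $O(N)$ of the optimal adaptive policy. A reweighted version is within $O(r\log(2N/r))$ when the features have only $r$ distinct cost profiles. The main result is that, for every fixed $\varepsilon>0$, approximating the optimum within $n^{1-\varepsilon}$ is PSPACE-hard, even if all probabilities are $0$ or $1/2$ and all charges are $1$ or $N^2$. Unless PSPACE = MA, policies of polynomial size therefore cannot guarantee that ratio, however long they are trained. The reduction uses the randomness of the reports as a random oracle for an interactive proof.

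CCS Concepts: • **Theory of computation → Approximation algorithms analysis; Problems, reductions and completeness**

Additional Key Words and Phrases: Record selection, stochastic set cover, state-dependent costs, hardness of approximation

## 1 INTRODUCTION

Many information processing tasks become cheaper as they progress. A clerk who has already found a patient's diagnosis need not look for it in the next report. The order in which sources are read thus affects both what is learned and what every later source costs.

The MARS framework of Shen, Qian, Huyuk, and van der Schaar [18] models this effect for cancer registration. Its **varying-order greedy** (**VOG**) policy selects the report with the best ratio of expected new features to expected cost, counting only missing features in both quantities. VOG outperforms fixed orders by a wide margin in their experiments. Its theoretical guarantee, however, assumes one constant cost for all reports, and its actual expected cost is not compared with the optimum. Two questions remain. How far from optimal can VOG be under the costs it was designed for? Could a better algorithm, or a well-trained policy, close the gap?

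Both questions present difficulties. The usual greedy analysis compares the algorithm with an optimal policy that faces the same prices. Here the optimal policy may have collected other features, and a report that is cheap for it may be expensive for the algorithm. Strong PSPACE-hardness results for planning usually rely on irrevocable decisions or hidden states, and MARS has neither. Reading a report never makes the future worse, and it reveals nothing about other reports. A policy with a large allowance can simply try many alternatives.

This article answers both questions in the worst case. The parameters are known, and a run stops at a feature threshold or when all reports have been read. Write $n=N+D$.

- **VOG has approximation ratio $\Theta(N)$.** If the features form $r$ classes with identical charges, a class-weighted version has ratio $O(r\log(2N/r))$ (Theorem 1 and the example after it).
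- **Approximation within $n^{1-\varepsilon}$ is PSPACE-hard** for every fixed $\varepsilon>0$ (Theorem 2). The linear guarantee is therefore essentially the best available to efficient algorithms, unless PSPACE = BPP.
- **Training does not remove the obstacle.** Unless PSPACE = MA, polynomial-size circuits cannot represent $n^{1-\varepsilon}$-approximate policies for all instances (Corollary 1).

The last point matters because a registry reuses one policy for many patients. NP-hardness would leave open the option of computing a good policy once, at great expense, and then running it cheaply. PSPACE-hardness excludes that option as well.

Section 2 formulates the problem and Section 3 presents the algorithms. The performance results are in Section 4. Section 5 discusses related literature, and Section 6 concludes. The reduction is given in Appendix A.

## 2 SYSTEM DESCRIPTION AND PROBLEM FORMULATION

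### 2.1 Probabilistic Model

Report $j\in[D]$ contains a correct value of feature $i\in[N]$ with probability $p_{i,j}$, independently over all pairs. This is the effective existence probability of [18], which includes the effect of error resolution. Let $X_j\subseteq[N]$ be the random set of features that report $j$ supplies.

If $R$ is the set of missing features, processing report $j$ reveals $R\cap X_j$, removes these features from $R$, and costs
$$c_j(R)=\sum_{i\in R}\alpha_{i,j},\qquad \alpha_{i,j}\ge 0. \tag{1}$$
The charges in [18] are independent random variables with means $\alpha_{i,j}$. Replacing them by their means changes neither the optimum nor the expected cost of the algorithms below. The rational matrices $P=[p_{i,j}]$ and $A=[\alpha_{i,j}]$ are part of the input.

### 2.2 Problem Formulation

A policy repeatedly selects an unprocessed report on the basis of its observations. The run stops when at least $\eta$ features have been collected or all reports have been processed, where $1\le\eta\le N$. This is the stopping rule of the experiments in [18], with their cap on the number of reports set to $D$.

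Let $\mathrm{OPT}$ be the minimum expected total cost over all policies, with no computational restriction. A policy has *ratio* $\rho$ if its expected cost is at most $\rho\cdot\mathrm{OPT}$.

## 3 REPORT SELECTION ALGORITHMS

Partition the features into nonempty classes $C_1,\dots,C_r$. The partition has *spread* $\kappa\ge1$ if $\alpha_{i,j}\le\kappa\,\alpha_{i',j}$ for all $j$ whenever $i$ and $i'$ share a class.

A *state* $(S,R)$ consists of the processed reports and the missing features. At a state where the run has not stopped, let $d=\eta-(N-|R|)\ge1$ and $n_k=|R\cap C_k|$. Define the *progress* of a set $U\subseteq R$ by
$$\mu(U)=\sum_{k:\,n_k>0}\min\left\{1,\frac{|U\cap C_k|}{\min\{n_k,d\}}\right\}. \tag{2}$$
This function is monotone and subadditive.

**ALGORITHM 1: Class-Weighted VOG**

**Input:** $P$, $A$, $\eta$, and the partition. **Initialize:** $S=\varnothing$, $R=[N]$.

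While $N-|R|<\eta$ and $S\ne[D]$:

1. Compute $g_j=\mathbb E[\mu(R\cap X_j)]$ for each $j\notin S$.
2. Select $j\notin S$ with the smallest *price* $c_j(R)/g_j$, taken to be $\infty$ if $g_j=0$. Break ties by index.
3. Process $j$, add it to $S$, and remove $X_j$ from $R$.

Each $g_j$ is computable in polynomial time, because each $|R\cap X_j\cap C_k|$ is a sum of independent Bernoulli variables. With singleton classes, $\kappa=1$ and $\mu(U)=|U|$. Algorithm 1 then uses exactly the VOG rule of [18, Equation (7)].

## 4 PERFORMANCE ANALYSIS

### 4.1 VOG and Class-Weighted VOG

**Theorem 1.** *For all $P$, $A$, and $\eta$, VOG has ratio $32N+8$. Given a partition into $r$ classes with spread $\kappa$, Algorithm 1 has ratio*
$$\kappa\bigl(96\,r(1+\ln(N/r))+8\bigr).$$

*Proof.* Run an optimal deterministic policy $\pi^*$ on the same realization as the algorithm, and let $\mathrm{cost}^*$ be its realized cost.

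*Comparison at one state.* Fix a state $(S,R)$ at which the algorithm makes a selection, and condition on $(X_j)_{j\in S}$. The other reports retain their original distribution. Let $j_1,j_2,\dots$ be the reports outside $S$ that $\pi^*$ processes, in order. Put
$$U_l=R\cap(X_{j_1}\cup\dots\cup X_{j_l}),\qquad U=R\cap\bigcup_{j\notin S}X_j .$$
No report in $S$ contains a feature of $R$. Hence $U_l$ is all that $\pi^*$ collects from $R$ before it processes $j_{l+1}$.

Suppose $\mu(U_l)<1/2$. By (2), $|U_l|<d$, and $U_l$ contains less than half of each nonempty $R\cap C_k$. Two facts follow.

(a) Policy $\pi^*$ has not met the threshold, so $j_{l+1}$ exists unless it has processed every report outside $S$.

(b) It pays at least $c_{j_{l+1}}(R)/(2\kappa)$ for $j_{l+1}$.

Call the state *late* if $\Pr[\mu(U)\ge1/2]<3/4$. Call the algorithm's steps before its first late state *early*.

*Cost from the first late state onward.* This cost is at most $W=\sum_{j\notin S}c_j(R)$. With conditional probability above $1/4$ we have $\mu(U)<1/2$, and then (a) and (b) give $\mathrm{cost}^*\ge W/(2\kappa)$. Averaging over the first late state bounds this part of the expected cost by $8\kappa\,\mathrm{OPT}$.

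*Prices of early steps.* Consider an early step with price at least $\theta>0$. Then $c_j(R)\ge\theta g_j$ for all $j\notin S$. Call index $l$ *live* if $j_l$ exists and $\mu(U_{l-1})<1/2$. Call it *counted* if it is live and $g_{j_1}+\dots+g_{j_l}\le1/4$. Both properties are decided before $X_{j_l}$ is observed, so
$$\mathbb E\sum_{l\text{ counted}}\mu(R\cap X_{j_l})=\mathbb E\sum_{l\text{ counted}}g_{j_l}\le\frac14 .$$
By Markov's inequality, the sum on the left reaches $1/2$ with probability at most $1/2$.

On the other hand, $\mu(U)\ge1/2$ with probability at least $3/4$. In that event, (a) and subadditivity show that the same sum over all live indices reaches $1/2$. With probability at least $1/4$, some live index is therefore not counted. The live indices form a prefix, so in this case $\sum_{l\text{ live}}g_{j_l}>1/4$, and (b) gives $\mathrm{cost}^*\ge\theta/(8\kappa)$.

Let $\theta_{\max}$ be the largest price of an early step, or $0$ if there is none. Applying the last paragraph at the first early step with price at least $\theta$ yields
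$$\Pr[\theta_{\max}\ge\theta]\le4\Pr[\mathrm{cost}^*\ge\theta/(8\kappa)].$$
Integration gives $\mathbb E\,\theta_{\max}\le32\kappa\,\mathrm{OPT}$.

*Cost of early steps.* The cost of an early step is its price times the conditional expectation of its realized progress. If the realized progress always sums to at most $\Gamma$, the early steps thus have expected cost at most $\Gamma\,\mathbb E\,\theta_{\max}$.

For VOG we may take $\Gamma=N$. In general, a step that collects $f_k$ features of class $k$ makes progress at most $\sum_k f_k/n_k+(\sum_kf_k)/d$. The step that meets the threshold makes progress at most $r$. Writing $H_k$ for the harmonic numbers, we may take
$$\Gamma=\sum_kH_{|C_k|}+H_\eta+r\le3r(1+\ln(N/r)).$$
The total expected cost is at most $\kappa(32\Gamma+8)\,\mathrm{OPT}$. □

The bound for VOG has the right order. Let $\eta=N$, let report 1 surely contain only feature 1, and let report 2 surely contain all features. Set $\alpha_{1,1}=2$, $\alpha_{1,2}=N$, and all other charges to zero. VOG selects report 2 and pays $N$, whereas the order $(1,2)$ costs 2. This instance has only two cost classes, so the reweighting is needed for the second bound.

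Ratio $D$ is also attainable, by always selecting the currently cheapest report. Indeed, at each state $(S,R)$ the policy $\pi^*$ pays at least $c_{j_1}(R)\ge\min_{j\notin S}c_j(R)$ for $j_1$. Thus ratio $O(\min\{N,D\})$ can be achieved in polynomial time.

### 4.2 Limits of Efficient Selection

The main result is that these linear ratios cannot be improved by any fixed power.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$. A deterministic polynomial-time algorithm maps each quantified Boolean formula $\Phi$ to a number $B$ and to matrices with $p_{i,j}\in\{0,1/2\}$ and $\alpha_{i,j}\in\{1,N^2\}$ such that, for every threshold $\eta\ge N/2$:*

1. *If $\Phi$ is true, then $\mathrm{OPT}\le B$.*
2. *If $\Phi$ is false, every policy pays more than $10\,n^{1-\varepsilon}B$ with probability at least $0.9$.*

The proof is in Appendix A, and we outline it here. A large charge makes a report unaffordable until a specified feature has been found, so reports can act as gates of a monotone circuit. We build a circuit in which the policy plays the prover of an interactive proof for $\Phi$.

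A dishonest policy can pursue many transcripts at once and mix their features. A monotone circuit can still treat these transcripts separately, provided that few of them occupy the same part of the circuit. We therefore give each transcript a random digest, extracted from the contents of a few reports. The digest serves both as the verifier's next challenge and as the address where the extended transcript is stored. A policy that reads too few reports is unlikely to obtain a lucky challenge or to overload an address. Bounded load in turn ensures that each new transcript has unread reports of its own, which keeps the digests random.

### 4.3 Learned Policies

A circuit *computes* a policy if it maps the observed history, together with random bits, to the next report. An invalid output is interpreted as the first unprocessed report. Recall that MA is the analogue of NP with a randomized verifier.

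**Corollary 1.** *Fix $\varepsilon\in(0,1)$, and consider instances with $p_{i,j}\in\{0,1/2\}$, $\alpha_{i,j}\in\{1,N^2\}$, and $\eta=N$.*

1. *Approximating $\mathrm{OPT}$ within $n^{1-\varepsilon}$ is PSPACE-hard.*
2. *If a randomized polynomial-time policy has ratio $n^{1-\varepsilon}$ on all such instances, then PSPACE = BPP.*
3. *If, for some constant $c$, every such instance has a policy of ratio $n^{1-\varepsilon}$ computed by a circuit of size $n^c$, then PSPACE = MA.*

*Proof.* False formulas give $\mathrm{OPT}\ge9n^{1-\varepsilon}B$, which proves (1). For the other claims, simulate the policy once and accept if its cost is at most $10n^{1-\varepsilon}B$. If $\Phi$ is true and the policy has the stated ratio, Markov's inequality gives acceptance probability at least $0.9$. If $\Phi$ is false, every policy is accepted with probability at most $0.1$. This proves (2). For (3), the circuit is the witness. □

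Part (3) places no limit on how the circuit is obtained. It covers any online learner whose decisions within an episode take $\mathrm{poly}(n)$ time and use $\mathrm{poly}(n)$ stored bits, regardless of how many episodes it has seen.

## 5 RELATED WORKS

Stochastic covering with fixed item costs was studied by Goemans and Vondrák [9], and logarithmic approximations are known in much greater generality [1, 11]. When $\alpha_{i,j}$ does not depend on $i$ and $\eta=N$, the cost (1) is that of min-sum set cover. Greedy then has ratio 4 in both the deterministic and the adaptive setting [7, 10]. These results do not cover charges that depend jointly on the feature and the report. Neither does the $(1-1/e)$ reward guarantee for VOG in [18]. The comparison of prices with the tail of the optimal cost in Theorem 1 is in the spirit of [7, 11].

Golovin and Krause [10] prove almost linear inapproximability, unless the polynomial hierarchy collapses, for problems that are not adaptive submodular. Our instances have independent entries and an ordinary coverage objective, so the difficulty comes from the costs. PSPACE-hardness of approximating stochastic optimization problems was established by Condon et al. [5]. Papadimitriou et al. [15] obtain a constant gap for online stochastic matching.

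With deterministic reports, the gate simulation in Appendix A.3 transfers lower bounds for minimum monotone satisfying assignment, such as the $2^{\log^{1-o(1)}n}$ NP-hardness of Dinur and Safra [6]. That special case is in NP, and its optimal policies are short lists. No lower bound for it can show that good policies lack small descriptions.

The reduction adapts several known tools. The interactive proof is due to Shamir [16], in the form given by A. Shen [17]. Deriving challenges from a hash of the transcript is the idea of Fiat and Shamir [8], and its analysis against repeated attempts follows [2, 3]. The conjunction over hash functions in Lemma 2 adapts the construction of Marx [13], which is the closest technical predecessor. We also use superimposed codes [12], linear extraction from partly fixed symbols [4], Odlyzko's bound on binary vectors in a subspace [14], and coordinate-by-coordinate routing to random destinations [19]. The new step is to realize the random oracle inside an explicit monotone instance that is only slightly larger than the number of queries it withstands.

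## 6 CONCLUSIONS

Under the MARS cost model and the threshold stopping rule, VOG has a linear approximation ratio, and improving on a linear ratio by any fixed power is PSPACE-hard. Substantially better guarantees require further assumptions, and having few classes of similar charges is one that suffices. The hard instances are artificial and say nothing about performance on registry data. The best dependence on the spread is left open. With one class, Theorem 1 gives $O(\kappa\log N)$, while Theorem 2 gives hardness $\kappa^{1/2-\varepsilon}$ at $\kappa=N^2$.

## APPENDIX

## A PROOF OF THEOREM 2

### A.1 Parameters and the Interactive Proof

Let $F$ be a prime, chosen below, and let $\mathbb F$ be the field with $F$ elements. Table 1 lists the other parameters. The first four are constants, and $\ell$ and $b$ are polylogarithmic in $F$. Asymptotic notation refers to $F\to\infty$ with $\varepsilon$ fixed.

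**Table 1. Parameters of the Reduction**

| Notation | Role |
|---|---|
| $m=\lceil20/\varepsilon\rceil$ | Length of an address |
| $K=2m$ | Length of a digest |
| $u=m2^{K+2}$ | Bound on the load of an address |
| $M=uK$ | Number of cells of a transcript |
| $Q=F^{m-1}$ | Number of reports the construction withstands |
| $q$, a power of $1/2$ with $\ln^2F\le qF<2\ln^2F$ | Probability of a token |
| $\ell=\lceil24\ln^2F\rceil$ | Bound on tokens per cell |
| $b=\ell^M$ | Bound on digests per transcript |

A *symbol* is a pair $(h,\beta)\in\mathbb F^K\times\{0,1\}$, and $h$ is its *digest*. A *transcript* is a sequence of symbols.

**Lemma 1** ([16, 17]). *There are integers $L,\Delta$ and a Boolean circuit $\mathrm{Acc}$ on transcripts of length $L$ with the following properties. The two integers and the circuit size are polynomial in $|\Phi|$ and $\log F$, and all three are computable in time polynomial in $|\Phi|$ and $F$.*

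1. *If $\Phi$ is true, each bit $\beta$ can be chosen as a function of the earlier symbols so that $\mathrm{Acc}$ accepts, whatever the digests are.*
2. *If $\Phi$ is false, there is a set of* doomed *transcripts that contains the empty transcript and no accepted one. For each doomed $w$ of length less than $L$, at most $\Delta$ digests $h$ make one of the extensions $w(h,0)$, $w(h,1)$ not doomed.*

This is the standard protocol for quantified Boolean formulas, over the field of order $F^K$ identified with $\mathbb F^K$. In each round the prover sends a univariate polynomial of degree at most $\Delta$. The verifier checks it against the current claim and evaluates it at a challenge to obtain the next claim. We spell out each polynomial in the bits $\beta$ of consecutive symbols, and use the digest of the following symbol as the challenge. A transcript is doomed if a check has failed or the current claim is false. A polynomial that passes the check for a false claim differs from the correct polynomial, so the two agree on at most $\Delta$ challenges.

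Encode a transcript of length at most $L$, optionally followed by at most $M$ field elements, as a string of a fixed length $s\ge1$. The numbers $L,\Delta,s$ and the sizes of all Boolean circuits to which we apply Lemma 2 are bounded by a fixed polynomial in $|\Phi|$ and $\log F$. Choose $F$ polynomially large in $|\Phi|$ so that they are all at most $F^{1/3}$. Also take $F$ larger than a sufficiently large constant depending on $\varepsilon$.

### A.2 Monotone Computation on Several Strings

Our monotone circuits have AND and OR gates of unbounded fan-in. An AND without inputs is on, and an OR without inputs is off. Size counts nodes and edges.

For $x\in\mathbb F$ and $w\in\{0,1\}^s$, let $\varphi_x(w)=\sum_{k=1}^sw_kx^{k-1}$. Two distinct strings collide for fewer than $s$ values of $x$. Hence, for every set of at most $F^{1/3}$ strings, some $\varphi_x$ is injective on that set.

A *register* is a family of $2sF^2$ nodes indexed by $\mathbb F\times\mathbb F\times[s]\times\{0,1\}$. Define
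$$\mathrm{code}(w)=\{(x,\varphi_x(w),k,w_k):x\in\mathbb F,\ k\in[s]\}.$$
The register *holds* $w$ if all nodes of $\mathrm{code}(w)$ are on. It is *within* a set $\mathcal W$ if every node that is on belongs to $\mathrm{code}(w)$ for some $w\in\mathcal W$.

**Lemma 2.** *For a Boolean circuit $f$ of size at most $F$ on $s$ bits, one can construct a monotone circuit $\exists f$ of size $O(F^3)$ on a register such that:*

1. *If the register holds some $w$ with $f(w)=1$, then $\exists f$ is on.*
2. *If the register is within $\mathcal W$, where $|\mathcal W|\le F^{1/3}$, and $\exists f$ is on, then $f(w)=1$ for some $w\in\mathcal W$.*

*Proof.* De Morgan's laws give a monotone circuit $\hat f$ of size $O(F)$ on inputs $(k,\beta)$ that outputs $f(w)$ when exactly the inputs $(k,w_k)$ are on. Conjoin it with the OR of its inputs, so that it is off when all inputs are off. Let $\hat f_{x,v}$ be a copy applied to the nodes $(x,v,\cdot,\cdot)$, and set
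$$\exists f=\bigwedge_{x\in\mathbb F}\ \bigvee_{v\in\mathbb F}\hat f_{x,v}.$$
Part (1) follows from monotonicity. For (2), choose $x$ with $\varphi_x$ injective on $\mathcal W$, and choose $v$ with $\hat f_{x,v}$ on. Some input of this copy is on, so exactly one $w\in\mathcal W$ has $\varphi_x(w)=v$. The inputs that are on form a subset of $\{(k,w_k):k\in[s]\}$. Monotonicity gives $f(w)=1$. □

A *link* from one register to another is specified by a partial map $g$ on strings and, optionally, an *enabling node*. For each node $z$ of the target register, let $f_z(w)=1$ if and only if $g(w)$ is defined and $z\in\mathrm{code}(g(w))$. The link applies $\exists f_z$ to the source register, conjoins the result with the enabling node if there is one, and feeds it to $z$. The node $z$ is the OR of these signals over all incoming links. One link has size $O(F^6)$.

Call a link *enabled* if it has no enabling node or that node is on. Lemma 2 gives two rules.

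- **Forward rule.** If the source of an enabled link holds $w$ and $g(w)$ is defined, the target holds $g(w)$.
- **Containment rule.** Suppose the source of each incoming link is within a set of at most $F^{1/3}$ strings. Then the target is within the union of the images of these sets under the enabled links.

### A.3 The Instance

The *name* of a transcript $w$ is its last symbol, or the zero symbol if $w$ is empty. Its *address* $\mathrm{ad}(w)\in\mathbb F^m$ consists of the first $m$ coordinates of the digest in its name. Regard the name as the coefficient vector of a polynomial $\psi_w$ of degree at most $K$ over $\mathbb F$.

A *cell* is a tuple $(t,a,x,v)$ with $0\le t<L$, $a\in\mathbb F^m$, $x\in[M]\subset\mathbb F$, and $v\in\mathbb F$. The cells of a transcript $w$ of length $t<L$ are
$$\gamma_x(w)=(t,\mathrm{ad}(w),x,\psi_w(x)),\qquad x\in[M].$$
Transcripts can share a cell only if they have the same length and address. If their names differ, they share at most $K$ cells.

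Define the linear map $V:\mathbb F^M\to\mathbb F^K$ by
$$V(y)=\Bigl(\sum_{x=1}^Mx^ky_x\Bigr)_{k=0}^{K-1}.$$
Any $K$ columns of its matrix form an invertible Vandermonde matrix.

If $w'$ extends $w$ by one symbol and $0\le i\le m$, let $\mathrm{pos}_i(w')\in\mathbb F^m$ consist of the first $i$ coordinates of $\mathrm{ad}(w')$ followed by the last $m-i$ coordinates of $\mathrm{ad}(w)$.

**The circuit.** For each $0\le t<L$ and $a\in\mathbb F^m$, create registers
$$\mathrm{In}_0(t,a),\dots,\mathrm{In}_M(t,a),\qquad\mathrm{Out}_0(t,a),\dots,\mathrm{Out}_m(t,a),$$
and identify $\mathrm{In}_0(t+1,a)$ with $\mathrm{Out}_m(t,a)$. The nodes of the registers $\mathrm{In}_0(0,a)$ are constants. The code of the empty transcript is on in $\mathrm{In}_0(0,0)$, and all their other nodes are off.

Each cell $\gamma=(t,a,x,v)$ has the following nodes.

- Its *request* node is $\exists f$ applied to $\mathrm{In}_0(t,a)$, where $f$ tests $\psi_w(x)=v$.
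- For each $y\in\mathbb F$, its *token* $(\gamma,y)$ is the AND of $\log_2(1/q)$ private *coin* nodes. The coins are the inputs of the circuit.

There are three kinds of links.

1. **Collect a token.** For $x\in[M]$ and $v,y\in\mathbb F$, link $\mathrm{In}_{x-1}(t,a)$ to $\mathrm{In}_x(t,a)$, enabled by the token $((t,a,x,v),y)$. The map appends $y$ to $(w,y_1,\dots,y_{x-1})$ if $\psi_w(x)=v$, and is otherwise undefined.
2. **Extend the transcript.** For $\beta\in\{0,1\}$, link $\mathrm{In}_M(t,a)$ to $\mathrm{Out}_0(t,a)$ by the map $(w,y_1,\dots,y_M)\mapsto w(V(y),\beta)$.
3. **Route.** For $i\in[m]$ and $a,a'$ agreeing outside coordinate $i$, including $a=a'$, link $\mathrm{Out}_{i-1}(t,a)$ to $\mathrm{Out}_i(t,a')$. The map is the identity on transcripts $w'$ with $\mathrm{ad}(w')_i=a'_i$, and is otherwise undefined.

The *accept* node is the OR, over all $a$, of $\exists\mathrm{Acc}$ applied to $\mathrm{In}_0(L,a)$.

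The circuit is acyclic. It has $O(F^{m+1})$ registers, each with at most $F^2$ incoming links, so its size is $O(F^{m+9})$.

**Features and reports.** There is one feature per node. Each report $j$ is specified by two sets of features, its *guard* and its *content*. Put $\alpha_{i,j}=N^2$ for $i$ in the guard and $\alpha_{i,j}=1$ otherwise. Put $p_{i,j}=1/2$ for $i$ in the content and $p_{i,j}=0$ otherwise. Table 2 lists the reports.

**Table 2. Reports of the Instance**

| Report | Guard | Content | Copies |
|---|---|---|---|
| For each AND gate | All its inputs | The gate | $F$ |
| For each input of each OR gate | That input | The gate | $F$ |
| For each cell | Its request node | All its coins | $1$ |
| Final report | The accept node | All features | $F$ |

The construction takes polynomial time. It satisfies
$$N\ge F^{m+2},\qquad D>Q,\qquad n=O(F^{m+10}).$$
Set $B=F^9N$. A report whose guard has been collected costs at most $N$. Any other report costs at least $N^2$.

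### A.4 True Formulas

To *fire* a gate whose required inputs have been collected, process all $F$ copies of one corresponding report. This collects the gate except with probability $2^{-F}$. To fire a subcircuit, treat its collected inputs as on, and fire in topological order the gates that evaluate to on.

The policy first fires the code of the empty transcript. At stage $t$ it has collected $\mathrm{code}(w)$ in $\mathrm{In}_0(t,\mathrm{ad}(w))$ for one transcript $w$ of length $t$. It then does the following.

1. It fires the request subcircuits of the $M$ cells of $w$ and processes their cell reports.
2. In each of these cells, it fires one token whose coins have all been collected.
3. It fires the $M$ links for these tokens, the extension link for the bit given by Lemma 1(1), and the $m$ routing links along $\mathrm{pos}_0,\dots,\mathrm{pos}_m$ of the extended transcript.

By the forward rule, the policy is now at stage $t+1$. After $L$ stages it fires $\exists\mathrm{Acc}$ at its current address and then the accept node, and it processes the final reports.

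This plan uses $O(LF^7)=O(F^8)$ reports, each costing at most $N$. A given cell has no complete token with probability $(1-q)^F\le e^{-\ln^2F}$. The final reports miss some feature with probability at most $N2^{-F}$. So the probability that any part of the plan fails is $F^{-\omega(1)}$. After a failure, the policy processes the remaining reports in any order, at cost at most $DN^3$. Meeting the threshold earlier only lowers the cost. Therefore $\mathrm{OPT}\le O(F^8)N+o(1)\le B$.

### A.5 False Formulas

Fix a policy. Condition on its random bits and on the realizations of all reports other than cell reports. Only the cell reports remain random.

The *initial segment* is the longest prefix of the run that has at most $Q$ reports, contains no final report, and processes each report only after its guard has been collected. We will prove that
$$\Pr[\text{the accept node is collected in the initial segment}]=o(1), \tag{3}$$
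uniformly over the policy and the conditioning.

This suffices. The segment collects at most $QF\log_2F<N/2$ features, and $Q<D$. So each of its reports costs at least $N/2$, and the run continues after it. If the segment has $Q$ reports, its cost is at least $QN/2$. If it is shorter and the accept node is missing, the next report has a missing guard feature and costs at least $N^2\ge QN/2$. With probability $1-o(1)$, the cost is thus at least
$$QN/2=F^{m-10}B/2>10\,n^{1-\varepsilon}B .$$
The last inequality holds for large $F$ because $(m+10)(1-\varepsilon)\le m-10-10\varepsilon$.

**Sampling the cells.** Independently for each cell $\gamma$, draw independent uniform elements $Y_{\gamma,1},Y_{\gamma,2},\dots$ of $\mathbb F$. Also draw an independent Poisson variable $J_\gamma$ with mean $\lambda=-F\ln(1-q)\le4\ln^2F$. The set
$$T_\gamma=\{Y_{\gamma,1},\dots,Y_{\gamma,J_\gamma}\}$$
contains each field element independently with probability $q$. Sample the cell report conditionally on $T_\gamma$ being exactly the set of tokens whose coins are all present. This gives the report its correct distribution. The *data* of the cell are its sequence $Y$, its count $J$, and the realization of its report.

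For a transcript $w$ of length less than $L$ and $\sigma\in[\ell]^M$, put
$$h_\sigma(w)=V\bigl(Y_{\gamma_1(w),\sigma_1},\dots,Y_{\gamma_M(w),\sigma_M}\bigr),\qquad\mathrm{Dig}(w)=\{h_\sigma(w):\sigma\in[\ell]^M\}.$$
The *children* of $w$ are the transcripts $w(h,\beta)$ with $h\in\mathrm{Dig}(w)$ and $\beta\in\{0,1\}$. There are at most $2b$ of them.

**Exposure.** For the analysis, we maintain a set of *exposed* transcripts, initially empty. The *candidates* are the empty transcript and all children of exposed transcripts.

Suppose the initial segment is about to process the report of a cell that belongs to no exposed transcript. Choose the lexicographically first candidate having this cell, mark it exposed, and reveal the data of all its cells. If there is no such candidate, or the chosen candidate has fewer than $K$ unrevealed cells, *abort* the exposure process instead.

There are at most $Q$ exposures. Until an abort, every processed cell report belongs to a cell of an exposed transcript. Hence the next transcript $w$ to be exposed is determined by the data already revealed, and unrevealed cells retain their original distribution. Since $w$ has at least $K$ unrevealed cells, each $h_\sigma(w)$ is conditionally uniform in $\mathbb F^K$. For every $Z\subseteq\mathbb F^K$ determined by the past,
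$$\Pr[\mathrm{Dig}(w)\cap Z\ne\varnothing\mid\text{past}]\le b|Z|/F^K. \tag{4}$$

We use one more elementary bound. If each of at most $Q'$ successive trials succeeds with conditional probability at most $\rho$, then
$$\Pr[\text{at least }k\text{ successes}]\le\binom{Q'}k\rho^k\le\min\{(Q'\rho)^k,\ (eQ'\rho/k)^k\}. \tag{5}$$

**Lemma 3.** *With probability $1-o(1)$, all of the following hold. Statements about exposed transcripts refer to those exposed before an abort or the end of the segment.*

1. *Every cell has $J_\gamma\le\ell$.*
2. *For every transcript $w$ of length less than $L$, at most $2^{K+1}$ elements of $\mathrm{Dig}(w)$ have any given first coordinate.*
3. *The sets $\mathrm{Dig}(w)$ of exposed transcripts are pairwise disjoint, and every child of an exposed doomed transcript is doomed.*
4. *For each $a\in\mathbb F^m$, at most $m$ exposed transcripts have a child with address $a$.*
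5. *For each $0<i<m$ and $a\in\mathbb F^m$, at most $2m+1$ exposed transcripts have a child with $\mathrm{pos}_i=a$.*

*Proof.* (1) Since $\ell\ge6\lambda$, a cell fails with probability at most $(e\lambda/\ell)^\ell\le2^{-\ell}$. There are polynomially many cells.

(2) The cells of $w$ depend only on its length and name, so there are at most $2LF^K\le F^{K+1}$ cases. Fix one. The first coordinate of $h_\sigma(w)$ is $\langle e_\sigma,Y\rangle$, where $Y$ is uniform in $\mathbb F^{\ell M}$ and the $e_\sigma$ are distinct vectors with entries in $\{0,1\}$.

An affine subspace of dimension $k$ projects injectively onto some $k$ coordinates, so it contains at most $2^k$ such vectors. A violation therefore yields $K+3$ affinely independent vectors $e_\sigma$ with equal inner products with $Y$. For a fixed choice of these vectors, the probability is $F^{-(K+2)}$. The total failure probability is at most
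$$F^{K+1}\,b^{K+3}\,F^{-(K+2)}=o(1).$$

(3) At an exposure of $w$, let $Z$ be the union of the earlier sets $\mathrm{Dig}$. If $w$ is doomed, add the at most $\Delta$ exceptional digests from Lemma 1(2). Then $|Z|\le Qb+\Delta\le2Qb$. By (4), the total failure probability is at most $2Q^2b^2/F^{2m}=2b^2/F^2$.

(4) For fixed $a$, an exposure produces a child with address $a$ with conditional probability at most $b/F^m$. By (5), the failure probability over all $a$ is at most $F^m(b/F)^{m+1}=o(1)$.

(5) Fix $i$ and write $a=(a',a'')$ with $a'\in\mathbb F^i$. An exposure produces a child whose address ends in $a''$ with conditional probability at most $b/F^{m-i}$. Apply (5) with $k=\lceil F^{i-1/2}\rceil$. Except with probability $(eb/\sqrt F)^k\le2^{-\sqrt F}$, at most $F^{i-1/2}$ exposures do so. In that case at most $Q'=\lfloor3bF^{i-1/2}\rfloor$ candidates ever have an address ending in $a''$.

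A child with $\mathrm{pos}_i=a$ has a parent whose address ends in $a''$, and its own digest begins with $a'$. Without conditioning on the preceding event, consider the first $Q'$ exposures of transcripts whose address ends in $a''$. Each produces a digest beginning with $a'$ with conditional probability at most $b/F^i$. By (5), at least $2m+2$ of them do so with probability at most
$$(3b^2/\sqrt F)^{2m+2}=F^{-(m+1)+o(1)}.$$
A union bound over both failure events and the fewer than $mF^m$ pairs $(i,a)$ completes the proof. □

Assume from now on that all conclusions of Lemma 3 hold. Consider any moment between reports of the initial segment, including its start and end, up to and including a possible abort. The candidates at that moment have four properties.

- **(C1)** All candidates are doomed. This follows from part (3) by induction over exposures.
- **(C2)** Candidates of equal length have distinct names, by part (3). At most $m\cdot2^{K+1}\cdot2=u$ of them share an address, by parts (2) and (4).
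- **(C3)** For each $0\le i\le m$, at most $2bu$ candidates of a given positive length share $\mathrm{pos}_i$. For $i=0$, apply (C2) to their parents. For $i=m$, apply (C2) directly. Otherwise use part (5).
- **(C4)** Every candidate of length less than $L$ has at least $M-(u-1)K=K$ cells that belong to no other candidate. This follows from (C2) and the bound on shared cells.

At such a moment, evaluate the circuit with the collected coins on and all other coins off. Every collected node is on. Indeed, a gate is collected only through a report whose guard was collected earlier, so the claim follows by induction over the run. Furthermore, if a token $(\gamma,y)$ is on, then the report of $\gamma$ has been processed and $y\in T_\gamma\subseteq\{Y_{\gamma,1},\dots,Y_{\gamma,\ell}\}$.

**Lemma 4.** *In this evaluation:*

1. *$\mathrm{In}_x(t,a)$ is within the set of tuples $(w,y_1,\dots,y_x)$ such that $w$ is a candidate of length $t$ and address $a$, and the tokens $(\gamma_k(w),y_k)$ are on for all $k\le x$.*
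2. *$\mathrm{Out}_i(t,a)$ is within the set of candidates of length $t+1$ with $\mathrm{pos}_i=a$.*

*Proof.* By (C2) and (C3), these sets have at most $ub$ and $2bu$ elements, respectively. Both numbers are at most $F^{1/3}$, so we may apply the containment rule in topological order. The claim for $\mathrm{In}_0(0,a)$ holds by construction.

Enabled token links map the set for $\mathrm{In}_{x-1}(t,a)$ into the set for $\mathrm{In}_x(t,a)$ by definition.

For an extension link, take a tuple $(w,y_1,\dots,y_M)$ in the set for $\mathrm{In}_M(t,a)$. The reports of all cells of $w$ have been processed, so each of these cells belongs to an exposed transcript. Exposed transcripts are candidates, and by (C4) some cell of $w$ belongs to no other candidate. Hence $w$ itself is exposed. Each $y_x$ is among the first $\ell$ entries of the sequence of $\gamma_x(w)$, so $V(y)\in\mathrm{Dig}(w)$. The image $w(V(y),\beta)$ is therefore a candidate with $\mathrm{pos}_0=a$.

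A routing link passes a candidate with $\mathrm{pos}_{i-1}=a$ only to the register indexed by its $\mathrm{pos}_i$. Finally, $\mathrm{pos}_m$ is the address, so the claims for $\mathrm{Out}_m(t,a)$ and $\mathrm{In}_0(t+1,a)$ coincide. □

We can now exclude an abort. Suppose the segment is about to process the report of a cell $(t,a,x,v)$ that belongs to no exposed transcript. Its request node has been collected and is therefore on. By Lemmas 2 and 4, some candidate of length $t$ and address $a$ satisfies $\psi_w(x)=v$, and thus has this cell. Any candidate with this cell is unexposed, so by (C4) it has at least $K$ unrevealed cells. Neither condition for an abort holds.

Lemma 4 consequently applies at the end of the initial segment. If the accept node had been collected, Lemmas 2 and 4 would give an accepted candidate of length $L$. This contradicts (C1). We have proved (3), and with it Theorem 2. □
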